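# On existence of the renormalized Rényi entropy for typical self-similar measures on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case for observability of Rényi's entropy in multifractal systems presupposes that the entropy at resolution $l$ equals $D(\alpha)\log(1/l)+\mathrm{const}+o(1)$. We study this expansion for self-similar measures on the line, with overlaps allowed. Consider a non-degenerate analytic one-parameter family of systems of increasing similarities. Outside one set of parameters of Hausdorff dimension zero, we show that the entropy minus its leading term is bounded, for all weights and all orders $\alpha>0$ at which the formal generalized and escort dimensions are below one. If the logarithms of the contraction ratios are incommensurable, the difference converges, uniformly in the position of the mesh. For the same parameters, attractors of similarity dimension below one have positive and finite packing measure. We also show that exponential separation alone does not imply the expansion, and that the condition on the escort dimension cannot be dropped.

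## I. Introduction

The entropy of a continuous system is defined only after a resolution $l$ has been chosen, and it diverges as $l\to0$. Following Rényi [1], one tries to split it into a divergent and a finite part,
$$
\mathcal I_\alpha(l)=D(\alpha)\log(1/l)+\mathcal I^r_\alpha+o(1). \tag{1}
$$
The coefficients $D(\alpha)$ are the generalized dimensions of multifractal analysis [2]. The constant $\mathcal I^r_\alpha$ is the renormalized Rényi entropy.

Lesche [3] objected that Rényi entropies are too unstable to be observable. Jizba and Arimitsu [4] replied that exceptional sets of measure zero should be tolerated, and that multifractals avoid the instability. Their treatment of multifractals starts from (1), and so applies only when $\mathcal I^r_\alpha$ exists. This leaves open whether a typical multifractal has a renormalized entropy at all.

For self-similar systems with the open set condition, asymptotics of type (1) come from renewal theory. The method is due to Lalley [5], and was developed for moment sums by Olsen [6] and for Minkowski content by Falconer and Gatzouras [7]. When the pieces overlap, even the leading term is difficult. Its existence was proved by Peres and Solomyak [8]. Under exponential separation its value was found by Hochman [9] for $\alpha=1$, by Shmerkin [10] for $\alpha>1$, and by Barral and Feng [11] for $\alpha<1$. These theorems leave an error $o(\log(1/l))$.

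The closest result known to us at the level of bounded errors is that of Peres, Simon and Solomyak [12]. They obtained positive packing measure for almost every parameter in families satisfying a transversality condition. In the opposite regime, of formal dimension above one, absolute continuity outside a zero-dimensional set is known for families with a common contraction ratio [13].

In this paper we prove (1) in the singular regime, outside a zero-dimensional set of parameters and without transversality. The precise hypotheses are in Theorem 1. The new step is an information-theoretic bound on overlaps. If two pieces overlap substantially, many points have two almost typical addresses. The two addresses together determine the parameter. The first is almost independent of the parameter, and we show that it almost determines the second. Such parameters therefore carry almost no information, so there are few of them.

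The paper is arranged as follows. Section II gives the setting, the main theorem and the results we quote. In Section III we bound the overlaps. In Section IV we deduce the expansion. Section V exhibits two situations in which it fails.

## II. Rényi entropies of self-similar measures

### A. Setting

Logarithms are to base 2, and probability vectors have strictly positive entries. Consider finitely many maps, at least two,
$$f_i(x)=r_ix+t_i,\qquad 0<r_i<1 .$$
For a finite word $u$ write $f_u=f_{u_1}\circ\dots\circ f_{u_n}$, $f_u(x)=r_ux+t_u$ and $p_u=p_{u_1}\cdots p_{u_n}$. An infinite word $a$ codes the point $\pi(a)=\lim_n t_{a_1\dots a_n}$, and these points form the attractor $K$. Let $P_p$ be the Bernoulli measure with weights $p$, and let $\mu_p$ be its image under $\pi$.

Cover the line by the cells $I=[l(y+j),\,l(y+j+1))$, $j\in\mathbb Z$. Put
$$
Z_\alpha(l,y)=\sum_I\mu_p(I)^\alpha,\qquad \mathcal I_\alpha(l,y)=\frac{\log Z_\alpha(l,y)}{1-\alpha},
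$$
where $0^0=0$ and $\mathcal I_1$ is Shannon's entropy. Define $\tau(\alpha)$, the formal generalized dimension and the escort weights by
$$
\sum_ip_i^\alpha r_i^{-\tau(\alpha)}=1,\qquad D(\alpha)=\frac{\tau(\alpha)}{\alpha-1},\qquad w^{(\alpha)}_i=p_i^\alpha r_i^{-\tau(\alpha)} .
$$
The formal dimension of a probability vector $w$ and the escort dimension are
$$
s(w)=\frac{\sum_iw_i\log w_i}{\sum_iw_i\log r_i},\qquad s_\alpha=s(w^{(\alpha)})=\alpha\tau'(\alpha)-\tau(\alpha).
$$
We set $D(1)=s_1$. The number $s_0$ is the similarity dimension. The system is *non-lattice* if some $\log r_i/\log r_j$ is irrational.

Now let $r_i$ and $t_i$ be real analytic functions of a parameter $\theta$ in a compact interval $J$. As in [9], the family is *non-degenerate* if $\pi_\theta(a)-\pi_\theta(b)\not\equiv0$ for all infinite words $a\ne b$.

For example, the maps $f_i(x)=\theta\rho_ix+t_i$ with fixed $\rho_i>0$ and fixed distinct $t_i$ form a non-degenerate family. Indeed, the first disagreement of $a$ and $b$ gives a non-zero Taylor coefficient in $\theta$. This example includes the biased Bernoulli convolutions.

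### B. Main result

**Theorem 1.** *For every non-degenerate analytic family there is a set $E\subset J$ of Hausdorff dimension zero with the following property. Let $\theta\notin E$, let $p$ be any probability vector, and let $\alpha>0$ satisfy*
$$
D(\alpha)<1\quad\text{and}\quad s_\alpha<1. \tag{2}
$$
*Then $\mathcal I_\alpha(l,y)-D(\alpha)\log(1/l)$ is bounded for $0<l\le1$, $y\in\mathbb R$. If the system is non-lattice, this difference converges as $l\to0$, uniformly in $y$, to a finite constant $\mathcal I^r_\alpha$.*

**Corollary.** *Let $\theta\notin E$ and $s_0<1$. Then $K$ has positive and finite $s_0$-dimensional packing measure. For $i\neq j$, the set $f_iK\cap f_jK$ has upper box dimension less than $s_0$. In the non-lattice case $K$ is Minkowski measurable, with positive and finite content.*

Since $\tau$ is concave and $\tau(1)=0$, both $D(\alpha)$ and $s_\alpha$ are non-increasing, and $D(\alpha)\le s_\alpha$ for $\alpha<1$. So when $s_1<1$, condition (2) holds for every $\alpha\ge1$, and for $\alpha<1$ it reduces to $s_\alpha<1$.

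### C. Results used

For a real random variable $X$ write $H_k(X)=H(\lfloor2^kX\rfloor)$. We use the same notation for measures and for conditional entropies.

A system is *exponentially separated* if there is $c>0$ such that, for infinitely many $n$, we have $|t_u-t_v|\ge c^n$ for all distinct words of length $n$ with $r_u=r_v$. In that case $t_{12}\ne t_{21}$, so $K$ is not a point and the measures $\mu_p$ have no atoms.

We use four known facts.

**(F1)** In a non-degenerate analytic family, exponential separation holds outside a set of Hausdorff dimension zero [9, Theorem 1.8].

**(F2)** Under exponential separation, $H_k(\mu_w)/k\to\min\{1,s(w)\}$ for every $w$. This is [9, Theorem 1.1] together with exact dimensionality [14].

**(F3)** Let $\nu$ be a self-similar measure of dimension $s<1$, and let $\gamma,A>0$. There is $\delta>0$ such that, for all large $M$ and all probability measures $\eta$ on $[0,A]$,
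$$H_M(\eta)\ge\gamma M\quad\Longrightarrow\quad H_M(\nu*\eta)\ge(s+\delta)M .$$
This is Hochman's inverse theorem combined with uniform entropy dimension [9, Theorem 2.7 and Proposition 5.2].

**(F4)** Under exponential separation, if $q>1$ and $\tau(q)<q-1$, then $Z_q(l,y)\le l^{\tau(q)-o(1)}$ [10, Theorem 6.6]. The bound is uniform in $y$, since shifting the mesh changes $Z_q$ by a bounded factor.

We also use an elementary remark throughout. If some data locate $X$ in an interval of length $A2^{-k}$, then $H_k(X\mid\text{data})\le\log(A+2)$. In particular, $H_k$ changes by $O(1)$ under errors of size $O(2^{-k})$, known translations, and known dilations by factors bounded above and below.

## III. Size of the overlaps

Let $\Omega_n(\theta,w)$ be the supremum of the total masses of measures on pairs of infinite words which have both marginals at most $P_w$ and are carried by
$$
\{(a,b):\ a_1\ne b_1,\ \ |\pi_\theta(a)-\pi_\theta(b)|\le2^{-n}\}.
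$$
This is the mass that can be matched between different first-level pieces at resolution $2^{-n}$. It is non-increasing in $n$.

**Theorem 2.** *For every non-degenerate analytic family there is a set $E$ of Hausdorff dimension zero such that each $\theta\notin E$ is exponentially separated and has the following property. For every $w$ with $s(w)<1$ at $\theta$, there are $C,c>0$ with $\Omega_n(\theta,w)\le C2^{-cn}$ for all $n\geq0$.*

In Subsections A and B we fix an exponentially separated parameter $\theta_0$ and a vector $w$ with $s=s(w)<1$ at $\theta_0$. Write $P=P_w$, and let $\nu$ be the measure $\mu_w$ at $\theta_0$.

For a random infinite word $U$ and a finitely valued variable $Y$, let $R(U|Y)$ be the mean relative entropy, with respect to $P$, of the law of $U$ given $Y$. If $Y$ is a function of $Y'$, then
$$
R(U|Y')=R(U|Y)+I(U;Y'|Y). \tag{3}
$$
Let $r_{\min}$ and $r_{\max}$ be the extreme contraction ratios over $J$. Note that $\pi_\theta(a)$ is bounded and Lipschitz in $\theta$, uniformly in $a$.

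### A. Entropy growth without independence

We first extend (F3) to summands that are only nearly independent. The decomposition into scales follows [9].

**Lemma 1.** *Let $k\to\infty$ along a sequence of integers. For each $k$, let $U$ be a random infinite word and $Y'$ a finitely valued variable with $R(U|Y')=o(k)$. Let $Y$ and $\Delta\in\mathbb R$ be functions of $Y'$, and let $\hat\theta\in J$ be a function of $Y$. Assume that $|\Delta|\le2^{o(k)}$ and $\hat\theta\to\theta_0$, uniformly. Put $X=\pi_{\hat\theta}(U)+\Delta$. Then:*

*(a) $H_k(X|Y)\ge sk-o(k)$.*

*(b) If $H_k(X|Y)\le sk+o(k)$, then $H_k(\Delta|Y)=o(k)$.*

*Proof.* Fix $\gamma>0$. We always have $H_M(\nu*\eta)\ge H_M(\nu)-O(1)$. Combining this with (F2) and (F3) gives $c\in(0,1]$ such that
$$
H_M(\nu*\eta)\ge sM+c\,\big(H_M(\eta)-\gamma M\big)-o(M), \tag{4}
$$
uniformly over $\eta$ on $[0,1/r_{\min}]$.

Fix a large $M$, and then $L$ with $r_{\max}^L\le2^{-M}$. Below, the $O(1)$ terms do not depend on $M$, and $k$ is large in terms of $M$.

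For each multiple $i$ of $M$ with $0\le i\le k-M$, let $u^i$ be the shortest prefix of $U$ whose ratio at $\hat\theta$ is at most $2^{-i}$. Let $B^i$ consist of the next $L$ letters. Put
$$
Y_i=(Y,u^i,\lfloor2^i\Delta\rfloor),\qquad
\Delta_i=\frac{\Delta-2^{-i}\lfloor2^i\Delta\rfloor}{r_{u^i}(\hat\theta)},\qquad
\Xi_i=\big\lfloor2^M\big(t_{B^i}(\theta_0)+\Delta_i\big)\big\rfloor .
$$
Then $0\le\Delta_i\le1/r_{\min}$, and $\Xi_i$ takes $O(2^M)$ values.

Given $Y_i$, the variable $X$ is a known translate of
$$r_{u^i}(\hat\theta)\big(t_{B^i}(\theta_0)+\Delta_i+O(2^{-M})\big).$$
Hence $H_i(X|Y_i)=O(1)$ and $H_{i+M}(X|Y_i)=H(\Xi_i|Y_i)+O(1)$. Since conditioning reduces entropy,
$$
H_{i+M}(X|Y)-H_i(X|Y)=H_{i+M}\big(X\,\big|\,Y,\lfloor2^iX\rfloor\big)\ge H(\Xi_i|Y_i)-O(1). \tag{5}
$$

Next we replace $B^i$ by an independent block. Let $\kappa_t\ge0$ be the relative entropy, with respect to $w$, of the law of $U_{t+1}$ given $Y',U_1,\dots,U_t$. By the chain rule, $\mathbb E\sum_t\kappa_t=R(U|Y')$.

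The lengths $|u^i|$ are stopping times, and they increase strictly with $i$ because $M$ is large. The mean relative entropy of $B^i$ given $(Y',u^i)$, with respect to $w^{\otimes L}$, equals
$$\mathbb E\sum_{|u^i|\le t<|u^i|+L}\kappa_t .$$
Each $t$ occurs for at most $L$ indices $i$, so these quantities sum to $o(k)$.

By Pinsker's inequality, replacing $B^i$ by an independent block of law $w^{\otimes L}$ changes the law of $(Y',u^i,B^i)$ by $o(1)$ in total variation, on average over $i$. Since $\Xi_i$ takes boundedly many values, the replacement changes $H(\Xi_i|Y_i)$ by $o(1)$ on average. Let $\eta_i$ be the conditional law of $\Delta_i$ given $Y_i$. We obtain
$$
\sum_iH(\Xi_i|Y_i)\ge\sum_i\mathbb E\,H_M(\nu*\eta_i)-O(k/M)-o(k). \tag{6}
$$

Finally, $u^i$ is a function of $(Y,U)$, so
$$
\mathbb E\,H_M(\eta_i)\ge H_{i+M}(\Delta|Y,U)-H_i(\Delta|Y,U)-O(1).
$$
The right side telescopes. We have $H_0(\Delta)=o(k)$, and $I(U;Y'|Y)=o(k)$ by (3). Therefore
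$$
\sum_i\mathbb E\,H_M(\eta_i)\ge H_k(\Delta|Y)-O(k/M)-o(k). \tag{7}
$$
Combining (4)–(7) and letting $M\to\infty$ after $k\to\infty$ gives
$$
\liminf_k\ \frac1k\Big(H_k(X|Y)-sk-c\,H_k(\Delta|Y)\Big)\ge-c\gamma .
$$
Both assertions follow, since $\gamma$ is arbitrary. ∎

### B. Information carried by an overlap

We need a standard consequence of non-degeneracy (compare [9, Section 5]).

**Lemma 2.** *There are $C,\sigma>0$ such that, whenever $a_1\ne b_1$ and $0<\varrho\le1$, the set $\{\theta\in J:|\pi_\theta(a)-\pi_\theta(b)|\le\varrho\}$ is covered by $C$ intervals of length $C\varrho^\sigma$.*

*Proof.* The functions $\varphi(\theta)=\pi_\theta(a)-\pi_\theta(b)$ with $a_1\neq b_1$ extend holomorphically to a common connected neighbourhood of $J$. They form a compact family that does not contain zero.

Given a member $\varphi_0$, surround $J$ by a contour on which $\varphi_0$ does not vanish. By Rouché's theorem, every $\varphi$ near $\varphi_0$ has the same number of zeros $z_j$ inside the contour. The minimum principle, applied to $\varphi/\prod_j(\theta-z_j)$, gives $|\varphi(\theta)|\ge c\prod_j|\theta-z_j|$ on $J$, with $c>0$ uniform near $\varphi_0$. Compactness completes the proof. ∎

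The next lemma is the main step.

**Lemma 3.** *Let $n\to\infty$ along a sequence of integers. For each $n$, let $(\theta,U,V)$ be random. Assume that:*

- *$\theta$ takes values in a $2^{-\sigma n/2}$-separated subset of $J$, and $\theta\to\theta_0$ uniformly;*
- *given $\theta$, the laws of $U$ and of $V$ are at most $2^{o(n)}P$, uniformly;*
- *$U_1\ne V_1$ and $|\pi_\theta(U)-\pi_\theta(V)|\le2^{-n}$.*

*Then $H(\theta)=o(n)$.*

*Proof.* Fix an integer $Q$. Put
$$k=\lfloor n/Q\rfloor,\qquad \chi=-\sum_iw_i\log r_i(\theta_0),\qquad m=\lfloor k/\chi\rfloor .$$
Cut the first $Qm$ letters of $U$ and of $V$ into blocks of length $m$.

By Hoeffding's inequality and the density bound, all these blocks have letter frequencies $w+o(1)$ with probability at least $1/2$, given any $\theta$. Condition on this event separately for each $\theta$. This preserves the hypotheses and the law of $\theta$. Now each block has at most $2^{sk+o(n)}$ possible values, and its contraction ratio is $2^{-k+o(n)}$ at parameters within $o(1)$ of $\theta_0$.

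Let $\hat\theta\in J$ be $\theta$ rounded to precision $2^{-k}$, and write $\hat\pi=\pi_{\hat\theta}$. Let $u,v$ be the prefixes of $U,V$ consisting of $j$ blocks. We prove by induction on $j\le Q$ that
$$
H(v\,|\,\hat\theta,u)=o(n). \tag{8}
$$
For $j=0$ there is nothing to prove. Suppose that (8) holds for some $j<Q$. Write $U=uU'$ and $V=vV'$, and let $u',v'$ be the first blocks of $U',V'$. Put
$$
Y=(\hat\theta,u,v),\qquad Y'=(\theta,u,v),\qquad
\Delta=\frac{t_u(\theta)-t_v(\theta)}{r_u(\theta)},\qquad
\rho=\frac{r_v(\hat\theta)}{r_u(\hat\theta)} .
$$
The factor $\rho=2^{o(n)}$ is a function of $Y$. Replacing $\hat\theta$ by $\theta$ changes $\log\rho$ by $O(n2^{-k})$. Dividing the overlap condition by $r_u(\theta)=2^{-jk+o(n)}$ therefore gives
$$
\hat\pi(U')+\Delta=\rho\,\hat\pi(V')+O(2^{-k+o(n)}). \tag{9}
$$
In particular, $|\Delta|\le2^{o(n)}$.

*The displacement has small entropy.* By (3), the chain rule and the induction hypothesis,
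$$
R(U'|Y')\le R(U|\theta)+H(v|\theta,u)=o(n).
$$
Given $Y$ and $v'$, the right side of (9) is known to within $2^{-k+o(n)}$. Hence
$$
H_k\big(\hat\pi(U')+\Delta\,\big|\,Y\big)\le H(v')+o(n)\le sk+o(n).
$$
Since $Q$ is fixed, $o(n)$ and $o(k)$ are the same. Lemma 1(b) yields $H_k(\Delta|Y)=o(n)$.

By (9), the data $Y$, $u'$ and $\lfloor2^k\Delta\rfloor$ locate $\hat\pi(V')$ to within $2^{-k+o(n)}$. Consequently
$$
H_k\big(\hat\pi(V')\,\big|\,Y,u'\big)=o(n). \tag{10}
$$

*The position almost determines the block.* We have $R(V'|\hat\theta)\le R(V|\theta)=o(n)$. Lemma 1(a), with zero displacement, gives $H_k(\hat\pi(V')|\hat\theta)\ge sk-o(n)$. Thus
$$
H\big(v'\,\big|\,\hat\theta,\lfloor2^k\hat\pi(V')\rfloor\big)
=H(v'|\hat\theta)+H_k\big(\hat\pi(V')\,\big|\,\hat\theta,v'\big)-H_k\big(\hat\pi(V')\,\big|\,\hat\theta\big)=o(n). \tag{11}
$$
Equations (10) and (11) give $H(v'|Y,u')=o(n)$. Adding (8), we get $H(vv'|\hat\theta,uu')=o(n)$, which completes the induction.

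Now take $j=Q$, and extend $u$ and $v$ by a fixed infinite tail. At $\theta$, the two resulting points are within $2^{-n+o(n)}\le2^{-n/2}$ of each other. Lemma 2 and the separation of the values of $\theta$ give $H(\theta|u,v)=O(1)$. Also, $I(\theta;u|\hat\theta)\le R(U|\theta)=o(n)$ by (3). Hence
$$
H(\theta)\le H(\hat\theta)+I(\theta;u|\hat\theta)+H(v|\hat\theta,u)+H(\theta|u,v)\le\frac nQ+o(n).
$$
Since $Q$ is arbitrary, the lemma follows. ∎

### C. Exceptional parameters

*Proof of Theorem 2.* Fix $\delta>0$ and a pair $(\theta_0,w)$ as above. Consider the sets
$$
E_n=\{\theta\in J:\ |\theta-\theta_0|<\varepsilon,\ \ \Omega_n(\theta,w)>2^{-\varepsilon n}\}.
$$
We claim that, for some $\varepsilon>0$ and all large integers $n$, every $2^{-\sigma n/2}$-separated subset of $E_n$ has at most $2^{\delta n}$ points.

Otherwise there are larger separated subsets along a sequence with $\varepsilon\to0$ and $n\to\infty$. Choose $\theta$ uniformly from such a subset. Given $\theta$, take a measure of mass greater than $2^{-\varepsilon n}$ in the definition of $\Omega_n$, normalize it, and draw $(U,V)$ from it. Then $H(\theta)\ge\delta n$, contrary to Lemma 3.

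The claim shows that $E_n$ is covered by $2^{\delta n}$ intervals of length $2\cdot2^{-\sigma n/2}$. Hence $\limsup_nE_n$ has Hausdorff dimension at most $2\delta/\sigma$.

We next vary the weights. Choose a word length $N=O(n)$ at which all sets $f_uK$ have diameter at most $2^{-n}$. For $w'$ in a fixed small neighbourhood of $w$, we have $w'_u\le2^{\varepsilon n/2}w_u$ for all words of length $N$. Given a measure admissible for $\Omega_n(\theta,w')$, keep the first $N$ letters of both words, append independent $P_w$-distributed tails, and multiply by $2^{-\varepsilon n/2}$. This shows that
$$
\Omega_n(\theta,w')\le2^{\varepsilon n/2}\,\Omega_{n-2}(\theta,w).
$$
So $\Omega_n(\theta,w')$ decays exponentially for all $(\theta,w')$ in a neighbourhood of $(\theta_0,w)$, unless $\theta\in\limsup_nE_n$.

Countably many such neighbourhoods cover all pairs $(\theta_0,w)$ with $\theta_0$ exponentially separated and $s(w)<1$. Therefore the exponentially separated parameters at which the conclusion fails for some $w$ form a set of dimension at most $2\delta/\sigma$. Let $\delta\to0$ and add the exceptional set of (F1). ∎

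## IV. Existence of the renormalized entropy

Fix $\theta\notin E$, a vector $p$, and an order $\alpha\ge0$ satisfying (2). We include $\alpha=0$ for the sake of the Corollary. Write
$$\mu=\mu_p,\quad \tau=\tau(\alpha),\quad w=w^{(\alpha)},\quad \chi_u=-\log r_u,\quad l=2^{-n},$$
where $n$ is now real. Constants may depend on $\theta,p,\alpha$, but not on $n$ or $y$. The exponent $c>0$ may change from line to line.

### A. Renewal equation

Put $F(n,y)=l^{-\tau}Z_\alpha(l,y)$ if $\alpha\ne1$, and $F(n,y)=\mathcal I_1(l,y)-s_1n$ if $\alpha=1$. We claim that, for $n\geq0$,
$$
F(n,y)=\sum_iw_i\,F(n-\chi_i,\ y-2^nt_i)+O(2^{-cn}). \tag{12}
$$

For a cell $I$ let $m_i=p_i\,\mu(f_i^{-1}I)$, so that $m=\sum_im_i=\mu(I)$. Rescaling each piece shows that the error term in (12) is exactly
$$
l^{-\tau}\sum_I\Big(m^\alpha-\sum_im_i^\alpha\Big)\quad(\alpha\ne1),\qquad
-\sum_I\sum_im_i\log\frac m{m_i}\quad(\alpha=1). \tag{13}
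$$
It suffices to estimate these for large $n$.

Let $\Lambda_n$ be the set of words $u$ with $r_u\le l$ that have no proper prefix with this property. For $u\in\Lambda_n$ we have $p_u^\alpha\asymp l^\tau w_u$, and $f_uK$ meets $O(1)$ cells. Define
$$
S^i_\beta(I)=\sum_{u\in\Lambda_n,\ u_1=i,\ f_uK\cap I\ne\emptyset}p_u^\beta,\qquad S_\beta=\sum_iS^i_\beta .
$$

Fix $i\ne j$. For each cell, restrict $P_w$ to the cylinders counted in $S^i_\alpha(I)$, and to those counted in $S^j_\alpha(I)$. Take the product of these two measures, scaled so that its mass is the smaller of their masses. Sum over the cells and divide by a constant. The result is admissible for $\Omega_{n-O(1)}(\theta,w)$. Since $s_\alpha<1$, Theorem 2 gives
$$
\sum_I\min(S^i_\alpha,S^j_\alpha)\le C\,l^{\tau+c}. \tag{14}
$$

#### 1. $0\le\alpha<1$ case

Here $m_i^\alpha\le S^i_\alpha$. Since $m\ge\max_i m_i$,
$$
0\le\sum_im_i^\alpha-m^\alpha\le\sum_{i<j}\min(m_i,m_j)^\alpha .
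$$
So (14) gives (12).

#### 2. $\alpha=1$ case

The inequality $\ln(1+x)\le\sqrt x$ gives
$$
\sum_im_i\log\frac m{m_i}\le C\sum_{i<j}\sqrt{m\,\min(m_i,m_j)} .
$$
Sum over the cells, and apply the Cauchy–Schwarz inequality and (14).

#### 3. $\alpha>1$ case

Now a few crowded cells could dominate the sum, and we exclude this by interpolation. For small $\epsilon>0$ put
$$q=\frac{\alpha-\epsilon}{1-\epsilon},\qquad\beta=\frac\alpha q .$$
The measure with weights $w^{(\beta)}$ has formal exponent $\tau(\alpha)-q\tau(\beta)$ at order $q$. As $\epsilon\to0$ this tends to $\tau(\alpha)<\alpha-1$, so for small $\epsilon$ it is less than $q-1$.

The sum $S_\beta(I)$ is at most $Cl^{\tau(\beta)}$ times the mass which that measure gives to an $O(l)$-neighbourhood of $I$. Hence (F4) yields
$$\sum_IS_\beta^{\,q}\le l^{\tau-o(1)} .$$
By Hölder's inequality, $m_i^\alpha\le(S^i_1)^\alpha\le(S^i_\alpha)^\epsilon S_\beta^{\,\alpha-\epsilon}$. A second application, together with (14), gives
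$$
\sum_I\min(m_i,m_j)^\alpha\le\Big(\sum_I\min(S^i_\alpha,S^j_\alpha)\Big)^\epsilon\Big(\sum_IS_\beta^{\,q}\Big)^{1-\epsilon}\le l^{\tau+c\epsilon-o(1)}. \tag{15}
$$
Finally,
$$
0\le m^\alpha-\sum_im_i^\alpha\le\alpha\,m^{\alpha-1}\sum_{i<j}\min(m_i,m_j).
$$
Sum over the cells and apply Hölder's inequality. Using (15) and the bound $\sum_Im^\alpha\le l^{\tau-o(1)}$ from (F4), we find that (13) is at most $l^{c\epsilon/\alpha-o(1)}$. This proves (12).

### B. Boundedness

Let $n>T\ge0$. Iterate (12) until the first argument is at most $T$. Along each branch the errors are dominated by a geometric series, so
$$
F(n,y)=\sum_{u\in\Lambda_{n-T}}w_u\,F(n-\chi_u,\ y-2^nt_u)+O(2^{-cT}). \tag{16}
$$
The weights sum to one, and $n-\chi_u$ lies in $(T-\max_i\chi_i,\,T]$. Hence $F$ is bounded for $n\geq0$.

For $\alpha\ne1$ we must also bound $F$ away from zero. If $\alpha>1$, the error (13) is non-negative, so this follows from (16).

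For $\alpha<1$ we first prove a rough estimate. If $\beta\ge0$ and $s_\beta\le1$, then
$$
Z_\alpha(l,y)\ge l^{\,\alpha\tau'(\beta)-s_\beta+o(1)}. \tag{17}
$$
By the law of large numbers, words $u\in\Lambda_n$ with $p_u=l^{\tau'(\beta)+o(1)}$ carry $w^{(\beta)}$-mass $1-o(1)$. By (F2), the corresponding sets $f_uK$ must meet at least $l^{-s_\beta+o(1)}$ cells. We can therefore select $l^{-s_\beta+o(1)}$ of these sets at mutual distances greater than $l$. Each supplies a different cell of mass at least a constant times $p_u$. This proves (17), using only exponential separation.

Taking $\beta=\alpha$ gives $F(n,y)\ge2^{-o(n)}$. For a sufficiently large fixed $T$, the sum in (16) is then at least $2^{-cT/2}$ and exceeds twice the error. So $F$ is bounded away from zero. This proves the first assertion of Theorem 1.

### C. Convergence

Assume that the system is non-lattice, and let $\bar\chi=\sum_iw_i\chi_i$. The renewal theorem for the overshoot [15, Chapter XI] states that, for continuous $g$,
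$$
\lim_{n\to\infty}\sum_{u\in\Lambda_{n-T}}w_u\,g(n-\chi_u)=\frac1{\bar\chi}\sum_iw_i\int_{T-\chi_i}^Tg(x)\,dx. \tag{18}
$$

Let $\alpha>0$. The function $F$ has period one in $y$, and it is continuous because $\mu$ has no atoms. Let $F_j(n)$ be its Fourier coefficients in $y$. By (16) and (18), the upper and lower limits of $F_0(n)$ differ by $O(2^{-cT})$ for every $T$. Thus $F_0(n)$ converges.

We now show that the other coefficients tend to zero. The use of renewal theory for Fourier decay is inspired by Li and Sahlsten [16]. Fix $j\ne0$ and put $A(n)=|F_j(n)|$. Apply (12) twice, and combine the terms of the words $12$ and $21$ before taking absolute values. For large $n$ this gives
$$
A(n)\le\sum_{|u|=2}w_uA(n-\chi_u)-G(n)\,A(n-\chi_{12})+O(2^{-cn}),
$$
where
$$
G(n)=w_1w_2\Big(2-\big|1+e^{2\pi \mathrm{i}\,j\,2^n(t_{12}-t_{21})}\big|\Big)\ge0 .
$$
Integrate in $n$. Since $A$ is bounded, the integrals of $A$ and of its shifts cancel up to $O(1)$. Therefore
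$$\int^\infty G(n)\,A(n-\chi_{12})\,dn<\infty .$$
Because $t_{12}\ne t_{21}$, the measure of $\{G<\varepsilon\}\cap[T,T+1]$ tends to zero with $\varepsilon$, uniformly for large $T$. It follows that $\int_T^{T+1}A\to0$ as $T\to\infty$. By (16) and (18),
$$
\limsup_{n\to\infty}A(n)\le\frac1{\bar\chi}\sum_iw_i\int_{T-\chi_i}^TA(x)\,dx+O(2^{-cT}).
$$
Letting $T\to\infty$ gives $A(n)\to0$.

Finally, (16) places all the functions $F(n,\cdot)$ with $n>T$ within $O(2^{-cT})$ of an equicontinuous family. Fejér means of a sufficiently high fixed order therefore approximate all of them to within $O(2^{-cT})$. These means converge uniformly to the constant $\lim_nF_0(n)$. Since $T$ is arbitrary, so does $F(n,\cdot)$. For $\alpha\ne1$ the constant is positive by Subsection B, and taking logarithms completes the proof of Theorem 1. ∎

### D. The attractor

*Proof of the Corollary.* At $\alpha=0$, inequality (14) shows that $f_iK\cap f_jK$ meets $O(l^{-s_0+c})$ cells. This is the assertion about overlaps.

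Also at $\alpha=0$, the mean $F_0(n)$ equals $l^{s_0-1}$ times the length of the $l/2$-neighbourhood of $K$. It is continuous in $n$, and by Subsection B it is bounded above and away from zero. In the non-lattice case, (16) and (18) show that it converges. This is Minkowski measurability.

For the packing measure take $p_i=r_i^{s_0}$. Then $\mu([x-l,x+l])\ge c\,l^{s_0}$ for every $x\in K$ and $l\le1$. Theorem 1 at $\alpha=2$ gives
$$\int\mu([x-l,x+l])\,d\mu(x)\le C\,l^{s_0} .$$
By Fatou's lemma, the lower $s_0$-density of $\mu$ is finite almost everywhere. It is also bounded below on $K$. The density theorem for packing measure [17, Proposition 2.2] turns the first fact into positivity and the second into finiteness. ∎

## V. Where the expansion fails

### A. Exponential separation is not sufficient

The set $E$ cannot be replaced by the exceptional set of the dimension theorems. We adapt the idea of Orponen's example of vanishing packing measure [18].

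**Proposition 1.** *Take the maps $x/4+d$, $d\in\{0,1,\theta\}$, with equal weights and $\theta=\sum_{k\ge0}4^{-4^k}$. This system is exponentially separated, and $D(\alpha)=s_\alpha=\log_43<1$. Nevertheless,*
$$\mathcal I_\alpha(l,y)-D(\alpha)\log(1/l)\to-\infty\qquad\text{for every }\alpha\ge0 .$$

*Proof.* For distinct words of length $N$ we have $4^{N-1}(t_u-t_v)=A+B\theta$, where $A,B$ are integers, not both zero, and $|B|\le4^N$. If $B=0$, this is at least one in absolute value.

Otherwise let $q$ be the least number of the form $4^{4^k}$ with $q^3\ge4|B|$. A partial sum $z/q$ of $\theta$ satisfies $q^{-4}<\theta-z/q<2q^{-4}$. Whether or not $A+Bz/q$ vanishes, it follows that
$$|A+B\theta|\ge q^{-4}\ge c|B|^{-6}.$$
This proves exponential separation.

Let $\mathcal S$ be the set of powers $4^k\le N$. For a uniformly random infinite word $a$ and $j\le N$, let $\mathcal A_j$ be the event that $a_j=\theta$ and $a_{j+e}=0$ for all $e\in\mathcal S$. The expected number of these events that occur is
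$$
\lambda=N\,3^{-1-|\mathcal S|}\ge\tfrac19N^{1-\log_43}.
$$
Each event is independent of all but $O(\log^2N)$ of the others. So the variance of this number is $O(\lambda\log^2N)=o(\lambda^2)$. With probability $1-o(1)$, at least $\lambda/2$ of the events occur.

On $\mathcal A_j$, replace $a_j$ by $0$ and each $a_{j+e}$ by $1$. This moves $\pi(a)$ by $O(4^{-N})$, and different $j$ give different prefixes of length $N$. Hence all but $o(3^N)$ words $u$ of length $N$ have at least $\lambda/2$ companions $v$ with $|t_u-t_v|=O(4^{-N})$.

It follows that $K$ meets at most $O(3^N/\lambda)+o(3^N)=o(3^N)$ cells of length comparable to $4^{-N}$. Since $\mathcal I_\alpha\le\mathcal I_0$, the proposition follows. ∎

### B. Escort dimension above one

In the next regime the leading coefficient was found by Barral and Feng [11]. We show that no finite constant accompanies it.

**Proposition 2.** *Assume exponential separation, $0<\alpha<1$ and $s_1<1<s_\alpha$. Then $\mathcal I_\alpha(l,y)/\log(1/l)$ has a limit $D^*$, but $\mathcal I_\alpha(l,y)-D^*\log(1/l)\to-\infty$.*

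*Proof.* Choose $\beta\in(\alpha,1)$ with $s_\beta=1$, and put $a=\tau'(\beta)$ and $w=w^{(\beta)}$. By (17), $Z_\alpha\ge l^{\alpha a-1+o(1)}$. It therefore suffices to show that $Z_\alpha=o(l^{\alpha a-1})$, which gives the claim with $D^*=(1-\alpha a)/(1-\alpha)$.

For $u\in\Lambda_n$ put $\xi_u=p_ul^{-a}$, so that $w_u\asymp l\,\xi_u^\beta$. For the words with $\xi_u\ge1$ use subadditivity of $x^\alpha$. For the others use concavity over the $O(1/l)$ occupied cells. This gives
$$
Z_\alpha\le C\,l^{\alpha a-1}\Big[\sum_{\xi_u\ge1}w_u\xi_u^{\alpha-\beta}+\Big(\sum_{\xi_u<1}w_u\xi_u^{1-\beta}\Big)^\alpha\Big].
$$
Under $P_w$, the quantity $\log\xi_u$ is, up to $O(1)$, a stopped sum of independent centred increments $\log p_i-a\log r_i$. These are not all zero, since otherwise $s_\alpha=s_1$. The central limit theorem for stopped sums gives $|\log\xi_u|\to\infty$ in probability. Both sums in the bracket therefore tend to zero. ∎

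## VI. Conclusions

For non-lattice self-similar measures on the line with $s_1<1$, the existence of the renormalized Rényi entropy is now decided outside a zero-dimensional set of parameters in each non-degenerate analytic family, except at no more than one order. It exists when $s_\alpha<1$, which includes all $\alpha\ge1$, and it equals $-\infty$ when $s_\alpha>1$. Thus the hypothesis made in [4] holds over a large range, although not for every multifractal. Its proof needs the power-law decay of overlaps in Theorem 2, which by Proposition 1 does not follow from exponential separation.

We have not treated the critical order $s_\alpha=1$, orders $\alpha\geq1$ with $D(\alpha)\ge1$, or measures in higher dimensions. The method also does not certify any individual overlapping parameter. It would be particularly interesting to know whether the conclusion of Theorem 1 holds for all systems with algebraic coefficients and no exact overlaps.
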